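# Agnostically Learning Halfspaces Online, Against Smooth Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an efficient online algorithm that competes with the best halfspace when the labels are arbitrary and an adaptive adversary picks a new distribution for every example. We assume only *smoothness*: each of these distributions has density at most a known bound $c$ with respect to a fixed base distribution. The base may be uniform on $\{-1,1\}^n$, uniform on the sphere, or standard Gaussian.

Over $T\ge(nc/\delta)^{\mathrm{poly}(1/\alpha)}$ rounds, the algorithm makes at most $(1+\alpha)\,\mathsf{opt}+\delta T$ mistakes in expectation, in time $(nc/\delta)^{\mathrm{poly}(1/\alpha)}$ per round. The same holds for arbitrary functions of $k$ halfspaces, with exponent $\mathrm{poly}(k/\alpha)$. Earlier approaches either call an oracle for an NP-hard problem or take time exponential in $c$.

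The algorithm performs $L_1$ regression over features that it forecasts from past examples. The forecast rests on an algorithmic inverse Littlewood–Offord theorem and a covering lemma for the cube.

## 1 Introduction

Kalai, Klivans, Mansour and Servedio [15] showed that halfspaces can be learned from arbitrarily labeled data. Their $L_1$ polynomial regression algorithm comes within any constant $\epsilon$ of the best halfspace in polynomial time, provided the examples are independent draws from a distribution such as the uniform one on $\{-1,1\}^n$. Under cryptographic assumptions, some restriction on the examples is necessary [21].

In an application to boosting, [15, Section 4.3] considers a weaker restriction. A distribution $\mu$ on the cube is *$c$-bounded* if $\mu(x)\le c\,2^{-n}$ for all $x$. Polynomial regression still works for such distributions, but the degree used is polynomial in $c$, so the running time is exponential in $c$.

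This paper asks how much control over the examples can be given to the adversary. Is efficient agnostic learning possible when $c$ is polynomially large and the distribution changes in response to everything the learner has done?

### 1.1 Smooth Adversaries.

Learning proceeds in $T$ rounds. In round $t$, a *$c$-smooth adversary* looks at the history and picks a $c$-bounded distribution. A point $x_t$ is drawn from it, and the adversary then picks any label $y_t\in\{-1,1\}$. The learner sees $x_t$, makes a randomized prediction, and is told $y_t$.

Let $\mathcal C_k$ be the class of functions $F(f_1,\dots,f_k)$, where $F$ is any Boolean function and each $f_l(x)=\mathrm{sgn}(w_l\cdot x-\theta_l)$ is a halfspace. We write $\mathsf{opt}$ for the least number of mistakes that a member of $\mathcal C_k$ makes on the sequence.

The model goes back to Rakhlin, Sridharan and Tewari [19]. Haghtalab, Roughgarden and Shetty [13] showed that, computation aside, regret $\tilde O(\sqrt{Tn\log(2c)})$ is achievable for halfspaces. Block et al. [3] and Haghtalab et al. [12] gave algorithms that are efficient relative to an oracle for empirical risk minimization. For halfspaces this oracle solves an NP-hard problem. Block and Simchowitz [4] avoid the oracle when the labels are consistent, or nearly consistent, with one halfspace. For arbitrary labels, the best oracle-free bound we know for regret $\epsilon T$ is $n^{\mathrm{poly}(c/\epsilon)}$, obtained by running polynomial regression online.

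More is known when the examples are independent draws from one distribution:

- Daniely [5] achieved error $(1+\alpha)\mathsf{opt}+\epsilon$ for origin-centered halfspaces on the sphere.
- Diakonikolas, Kane and Ma [9] achieved this for functions of $k$ halfspaces under log-concave distributions, in time quasi-polynomial in $1/\epsilon$.
- The work closest to ours, by Diakonikolas, Iakovidis, Kane and Ma [6], treats a fixed distribution that is smooth with respect to the Gaussian. Its running time has a factor quasi-polynomial in the smoothness and accuracy parameters.
- On the uniform cube, Diakonikolas, Iakovidis and Ma [7] obtain error $\tilde O(\mathsf{opt})+\epsilon$ for one halfspace in fully polynomial time.

These algorithms use a sample to predict on further examples from the same distribution. A smooth adversary need never use the same distribution twice.

### 1.2 Our Main Technique.

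We keep the $L_1$ regression step of [15] and change the features. No feature set fixed in advance gives a polynomial bound (Remark 2). We must therefore compute, from past examples, features that suit a distribution we have not yet seen. Three observations make this possible.

- Only thin slabs $|w\cdot x|\le\sigma$ make $\mathrm{sgn}(w\cdot x)$ hard to approximate by a smooth function. If the adversary puts constant mass on such a slab, it gives $w$ away. We can then list polynomially many subspaces of dimension $O(\log nc)$, one of which passes within $O(\sigma)$ of $w$ (Section 5).
- This information stays useful. Nearly all of the cube can be cut into polynomially many cells, on each of which the low-dimensional part of $w\cdot x$ varies little (Section 6). The cells serve every later distribution until the adversary halves $\sigma$, which it can do only $O(n\log n)$ times.
- Low-degree polynomials handle the rest of $w$, unless the adversary gives that direction heavy tails. Each time it does so, it reveals part of the direction (Sections 4 and 6).

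Several tools come from earlier work. Moment tensors are used to find important directions in [8, 9]. A subspace of logarithmic dimension, bounded through concentration on the cube, appears in [7]. Our passage from adversarial subsets to independent samples uses correlation rounding [18], as Blanc and Valiant [2] do. The boosting step adapts [11, 14].

### 1.3 Our Main Results.

Throughout, $n\ge3$, $c\ge1$ and $\alpha,\delta\in(0,1/2]$. The learner knows these parameters and $k$. Its predictions need not come from a member of $\mathcal C_k$.

**Theorem 1** *There are $T_0=(nc/\delta)^{\mathrm{poly}(k/\alpha)}$ and a randomized online algorithm, using time at most $T_0$ per round, with the following property. For every $T\ge T_0$ and every $c$-smooth adversary on $\{-1,1\}^n$,*
$$\mathbf E[\text{mistakes}]\le(1+\alpha)\,\mathbf E[\mathsf{opt}]+\delta T .$$

There is no assumption on margins or weights. Taking $\alpha=\delta=\epsilon/2$ gives regret $\epsilon T$ in time $(nc)^{\mathrm{poly}(k/\epsilon)}$. Even for $c=k=1$, a running time polynomial in $n$, $1/\alpha$ and $1/\delta$ would learn noisy parities in polynomial time [15, Theorem 8].

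Theorem 1 follows from a guarantee against a stronger adversary. This adversary sees a pool of random points in advance, hidden from the learner, and selects, orders and labels them as it likes.

**Theorem 2** *For $T\ge(nc/\delta)^{\mathrm{poly}(k/\alpha)}$ there is a randomized online algorithm, running in time $\mathrm{poly}(T)$, with the following property. With probability at least $1-\delta$ over a pool of $\lceil cT\rceil$ independent uniform points of $\{-1,1\}^n$, on every sequence of $T$ distinct entries of the pool and for every choice of labels, it makes at most $(1+\alpha)\mathsf{opt}+\delta T$ mistakes in expectation.*

### 1.4 Extensions and Other Applications.

Continuous base distributions reduce to the cube.

**Theorem 3** *Theorem 1 also holds when smoothness means density at most $c$ with respect to the standard Gaussian on $\mathbb R^n$, or with respect to the uniform distribution on $S^{n-1}$.*

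The usual online-to-batch conversion, which outputs the predictor of a random round, covers independent examples.

**Corollary 4** *Suppose labeled examples are drawn independently from a distribution whose marginal has density at most $c$ with respect to one of these three base distributions. In time $(nc/\epsilon)^{\mathrm{poly}(k/\alpha)}$ one can find a hypothesis with expected error at most $(1+\alpha)\inf_{f\in\mathcal C_k}\mathsf{err}(f)+\epsilon$.*

For comparison, the distribution-free learner for $\mathcal C_k$ in [1] needs noiseless labels and takes time $2^{\sqrt n(\log n)^{O(k)}}$.

## 2 Preliminaries

Let $Q=\{-1,1\}^n$, let $\mathcal U$ be the uniform distribution on $Q$, and put
$$\Delta=\ln(nc)\ge1 .$$
Mixtures of $c$-bounded distributions are $c$-bounded. Conditioning on an event of probability at least $p$ gives a $(c/p)$-bounded distribution. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L_q$ norm under the distribution at hand, $P_V$ for orthogonal projection onto $V$, and $\mathrm{clip}$ for truncation to $[-1,1]$.

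In Sections 4–6 we append a constant coordinate to the examples, which doubles $c$. Every halfspace is then $\mathrm{sgn}(w\cdot x)$ for an integer vector $w$ with $w\cdot x\ne0$ on $Q$ and $|w|\le R$, where $R=2^{O(n\log n)}$ [16].

### 2.1 Conventions.

A quantity is *manageable* if it is at most $\exp(p\Delta)$, where $p$ is polynomial in $k$, $r$ and the reciprocals of the accuracy parameters of the statement at hand. "We can compute" means in manageable time, from independent samples.

"With high probability" means that the failure probability can be made at most any $\eta$ at a cost polynomial in $1/\eta$. For a procedure that outputs a list, it suffices to repeat it and merge the lists. A subroutine that exceeds its stated time or dimension bound is abandoned.

We count arithmetic operations and treat singular value decompositions as exact. Wherever one is used, a constant factor of slack is harmless.

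### 2.2 Standard inequalities.

We use the following; see [17] for the first two.

- *Gaussian hypercontractivity.* A degree-$j$ polynomial satisfies $\|h\|_q\le(q-1)^{j/2}\|h\|_2$ for $q\ge2$.
- *Small-set expansion.* If $x,x'$ are uniform on $Q$ and $\frac12$-correlated, then $\Pr[x,x'\in S]\le\mathcal U(S)^{4/3}$.
- *Hanson–Wright* [20]. For a subspace $E$, we have $\mathcal U(|P_Ex|^2\le\frac14\dim E)\le2e^{-\kappa\dim E}$, where $\kappa>0$ is absolute.
- *Bernstein's inequality.* A finite sum $g$ of exponentials $e^{i\tau t}$ with $|\tau|\le\omega$ satisfies $\sup|g'|\le\omega\sup|g|$.

**Fact 1** *Let $\mu$ be $c$-bounded.*

*(a) For $q\ge1$ we have $\|u\cdot x\|_q\le3|u|\sqrt{q+\Delta}$. Also $\mu(|u\cdot x|>t|u|)\le2ce^{-t^2/2}$.*

*(b) The matrix $\mathbf E_\mu[xx^\top]$ has at most $2\Delta$ eigenvalues above $4$. With high probability we can compute a subspace $V_0(\mu)$ of dimension at most $2\Delta$ such that $\mathbf E_\mu(u\cdot x)^2\le6|u|^2$ for all $u\perp V_0(\mu)$.*

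**Proof:** For (a), apply Khintchine's inequality with exponent $q+\Delta$ and note that $c^{1/(q+\Delta)}\le e$. The tail bound follows from Hoeffding's inequality.

For (b), let $P$ be a projection of rank $s$ and let $g$ be standard Gaussian. Then
$$\mathbf E_{\mathcal U}e^{|Px|^2/4}=\mathbf E_g\mathbf E_{\mathcal U}e^{Pg\cdot x/\sqrt2}\le\mathbf E_ge^{|Pg|^2/4}=2^{s/2}.$$
Jensen's inequality gives $\mathbf E_\mu|Px|^2\le4\Delta+2s$, which bounds the number of eigenvalues. To obtain $V_0$, estimate the matrix to operator norm error $1$ and keep the eigenvectors with eigenvalue above $5$. ■

## 3 $L_1$ regression with forecast features

For a feature map $\phi:Q\to[-1,1]^W$, define
$$\mathrm{Err}(f,\phi,\mu)=\min_{|a|\le W}\mathbf E_\mu|f(x)-a\cdot\phi(x)| .$$
This lies in $[0,1]$ for Boolean $f$. Our main technical result, proved in Section 6, says that good features can be computed ahead of time.

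**Theorem 5** *Given $n,c,k,\epsilon$, there are an integer $B\le n^2(2\Delta)^{\mathrm{poly}(k/\epsilon)}$ and a manageable $W$ with the following property. Let $\mu_1,\dots,\mu_B$ be any $c$-bounded distributions. Using samples from $\mu_1,\dots,\mu_{b-1}$ only, we can compute a map $\phi_b:Q\to[-1,1]^W$, evaluable in manageable time, such that every $f\in\mathcal C_k$ satisfies*
$$\mathbf E\Big[\frac1B\sum_{b=1}^B\mathrm{Err}(f,\phi_b,\mu_b)\Big]\le\epsilon .$$

**Remark 2** A single map $\phi$ with $\mathrm{Err}\le1/6$ for all halfspaces and all $c$-bounded distributions needs $W\ge n^{\Omega(t)}$, where $c=2^t$, $t\le\sqrt n$ and $n$ is large.

Indeed, majority on $t$ bits has approximate degree $\Omega(t)$ [22]. By duality, for each $t$-set $I$ there is a function $\psi_I$ of $x_I$ with $\mathbf E_{\mathcal U}|\psi_I|=1$, with $\mathbf E_{\mathcal U}[\psi_I\mathrm{Maj}_I]\ge1/3$, and with no Fourier weight below degree $\Omega(t)$. The density $|\psi_I|$ is $c$-bounded, so $|\mathbf E_{\mathcal U}[\psi_I\phi]|\ge1/(6W)$. Choosing sets with small intersections makes $n^{\Omega(t)}$ of the $\psi_I$ orthogonal. Bessel's inequality allows at most $36cW^3$ of them.

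### 3.1 The algorithm and proof of correctness.

Suppose the pool has between $T$ and $c_0T$ entries. Choose $c=(nc_0)^{\mathrm{poly}(k/\epsilon)}$ so that $c\ge2c_0B$, where $B$ comes from Theorem 5 for this $c$. This is possible because $B$ is polylogarithmic in $c$.

> **The forecast regression algorithm.** Split the rounds into $B$ blocks of length $L=\lfloor T/B\rfloor$, and predict arbitrarily on leftover rounds. In block $b$:
>
> 1. Compute $\phi_b$ by Theorem 5, using uniformly random examples from each earlier block as that block's samples.
> 2. Run online gradient descent over $\{|a|\le W\}$ on the losses $|y_t-a\cdot\phi_b(x_t)|$.
> 3. With current iterate $a_t$, predict a random sign with mean $\mathrm{clip}(a_t\cdot\phi_b(x_t))$.

The uniform distribution on a block has small support, so it need not be $c$-bounded. The next lemma shows that a small sample cannot detect this.

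**Lemma 3** *Let $\mathcal P$ be a pool of $N$ independent uniform points. Let $S_1,\dots,S_B$ be sets of at least $N/c$ entries each, and let $Y$ take at most $2^\ell$ values, all determined by $\mathcal P$. Draw $s$ independent uniform samples from each $S_b$.*

*If $N\ge\mathrm{poly}(n,c,B,s,\ell,1/\eta)$, then there are a random variable $Z$ that determines $Y$, and $c$-bounded distributions $\mu_b^Z$, with the following property. Given $Z$, the samples are within total variation distance $\eta$, on average over $Z$, of independent samples from the $\mu^Z_b$.*

**Proof:** A *probe* consists of one uniform element from each $S_b$. Let $X_1,X_2,\dots$ be probes that are independent given $\mathcal P$. We can read the samples off $s'=sB$ probes, using one element from each.

The entropies $h_j=H(X_{j+1}\mid Y,X_1,\dots,X_j)$ are nonincreasing and lie in $[0,nB]$. Hence some $J\le\mathrm{poly}(n,s',1/\eta)$ has $s'(h_J-h_{J+s'})\le\eta^2/4$. Let $Z=(Y,X_1,\dots,X_J)$, and use the next $s'$ probes. Given $Z$, their expected relative entropy from the product of their marginals is
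$$\sum_{0\le i<s'}(h_J-h_{J+i})\le\eta^2/4 .$$
By Pinsker's inequality, they are within $\eta/2$ of independent on average.

Let $\pi^Z$ be the law, given $Z$, of a uniformly random pool entry. The entries are independent, so
$$\mathbf E\,\mathrm{KL}(\pi^Z\|\mathcal U)\le\frac1N\sum_iI(\mathcal P_i;Z)\le\frac{H(Z)}N\le\frac{\ell+JnB}{N}.$$
Given $Z$, the law of a sample from $S_b$ is pointwise at most $c\pi^Z$. Redistributing its excess over $c\,\mathcal U$ gives a $c$-bounded $\mu_b^Z$ at distance at most $c\,d_{TV}(\pi^Z,\mathcal U)$. Over all samples this costs at most $s'c\sqrt{(\ell+JnB)/N}\le\eta/2$ on average. ■

**Lemma 4** *Let $T\ge(nc_0/\delta)^{\mathrm{poly}(k/\epsilon)}$. With probability at least $1-\delta$ over the pool, on every labeled sequence of $T$ distinct entries the algorithm makes at most $\mathsf{opt}+3\epsilon T$ mistakes in expectation.*

**Proof:** Identify a block $S_b$ with its uniform distribution. Call the pool *bad* if, for some blocks and some $f\in\mathcal C_k$, the expectation of $\frac1B\sum_b\mathrm{Err}(f,\phi_b,S_b)$ exceeds $3\epsilon$. Fix such blocks and such an $f$ for each bad pool, and arbitrary ones for the other pools. Suppose bad pools have probability at least $\delta$.

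For the analysis, draw a further test sample of size $\mathrm{poly}(W/\epsilon)$ from each block. Let $\Psi\in[0,1]$ be the average over $b$ of $\mathrm{Err}$ measured on these test samples. By uniform convergence for bounded linear predictors, $\mathbf E[\Psi\mid\text{bad}]>2\epsilon$.

Now apply Lemma 3 with $\eta=\epsilon\delta$, where $Y$ records $f$ and whether the pool is bad. Here $\ell=O(kn^2+2^k)$. For independent samples from $c$-bounded distributions, Theorem 5 gives $\mathbf E\Psi\le\epsilon$, because an expected minimum is at most the minimum expectation. Thus $\mathbf E[\Psi\mid\text{bad}]\le\epsilon+\eta/\delta=2\epsilon$, a contradiction.

Fix a pool that is not bad. The probability of a mistake in round $t$ is at most $\frac12|y_t-a_t\cdot\phi_b(x_t)|$. Online gradient descent has regret $O(W^{3/2}\sqrt L)\le\epsilon L$ in each block [23]. Finally,
$$|y-a\cdot\phi_b|\le|y-f|+|f-a\cdot\phi_b| .$$
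Taking $f$ optimal and summing gives at most $\mathsf{opt}+2\epsilon T+B\le\mathsf{opt}+3\epsilon T$ expected mistakes. ■

## 4 Polynomials and Fourier coefficients of bounded distributions

Under a $c$-bounded distribution, a unit linear form can be as large as $\sqrt\Delta$. Taylor approximation then needs degree about $\sqrt\Delta$, which is too expensive in $n$ variables. It is affordable in $\mathrm{poly}(\Delta)$ variables, and we show that constant degree suffices in all other directions.

### 4.1 Heavy directions.

For $x\sim\mu$ and an independent standard Gaussian $g$, let $G=(x_i|g_i|)_{i\le n}$. If $\mu$ is $c$-bounded, then $G$ has density at most $c$ with respect to the Gaussian.

Let $h_j$ be the normalized Hermite polynomial of degree $j$. Let $M_j(\mu)$ be the symmetric tensor with $\langle M_j,u^{\otimes j}\rangle=\mathbf E\,h_j(u\cdot G)$ for unit $u$. Its entry at an index of type $\mathbf a$ is $\sqrt{\mathbf a!/j!}\;\mathbf E\,h_{\mathbf a}(G)$, where the $h_{\mathbf a}$ are the orthonormal multivariate Hermite polynomials. We view $M_j$ as an $n^{j-1}\times n$ matrix.

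**Lemma 5** *Let $\mu$ be $c$-bounded and let $d\ge1$ be an integer.*

*(a) $\|M_j\|_F\le3\Delta^{j/2}$.*

*(b) In time $(nc)^{O(d)}$ we can find, with high probability, a subspace $H(\mu)$ of dimension at most $200d\Delta^{4d}$ such that $|M_ju|\le|u|$ for all $u\perp H(\mu)$ and $1\le j\le4d$.*

*(c) If $|u|\le r$ and $|M_ju|\le2r$ for $1\le j\le4d$, then $\|u\cdot x\|_{4d}=O(r\sqrt d)$.*

**Proof:** (a) Let $h$ have degree $j$ and Gaussian $L_2$ norm $1$. Hypercontractivity with $q=\Delta+1$ gives $|\mathbf Eh(G)|\le c^{1/q}\Delta^{j/2}\le3\Delta^{j/2}$. Now use $\|M_j\|_F^2=\sum_{|\mathbf a|=j}(\mathbf Eh_{\mathbf a}(G))^2$.

(b) Estimate each $M_j$ to Frobenius error $1/2$. Take the span of all right singular vectors of the estimates with singular value above $1/2$. By (a), there are at most $49\Delta^j$ for each $j$.

(c) Put $D=4d$ and write $t^D=\sum_ja_jh_j(t)$. Then $\sum_ja_j^2=(2D-1)!!\le(2D)^D$, so
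$$\mathbf E(u\cdot G)^D=\sum_ja_j|u|^{D-j}\langle M_j,u^{\otimes j}\rangle\le2r^D\sqrt{D+1}\,(2D)^{D/2}.$$
Since $x=\sqrt{\pi/2}\,\mathbf E[G\mid x]$, Jensen's inequality finishes the proof. ■

**Lemma 6** *Suppose $|\partial_s^i\partial_t^j\Phi|\le\Theta^i\Xi^j$ on $\mathbb R^2$ for all $i,j\ge0$. Then*
$$\Big|\Phi(1,1)-\sum_{i<m,\;j<d}\frac{\partial_s^i\partial_t^j\Phi(0,0)}{i!\,j!}\Big|\le\mathrm{Rem}_{m,d}:=\frac{\Theta^m}{m!}+\frac{\Xi^d}{d!}+\frac{\Theta^m\Xi^d}{m!\,d!}.$$
*If $m\ge d\ge2$ and $\Theta,\Xi$ are random variables with $\|\Theta\|_{4m}\le m/12$ and $\|\Xi\|_{4d}\le d/12$, then $\mathrm{Rem}_{m,d}$, $\mathrm{Rem}_{m-1,d}$ and $\mathrm{Rem}_{m,d-1}$ each have $L_2$ norm at most $6\cdot2^{-d}$.*

**Proof:** Let $R_s,R_t$ be the Taylor remainder operators in the two variables. The error is $(R_s+R_t-R_sR_t)\Phi$, and the integral form of the remainder gives the first claim.

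For $m'\in\{m-1,m\}$ we have $\|\Theta^{m'}/m'!\|_4\le(e\|\Theta\|_{4m}/m')^{m'}\le2^{-m'}$, and likewise for $\Xi$. Apply Hölder's inequality to the product term. ■

We always take $m=\lceil d\sqrt\Delta\,\rceil$, with $d$ polynomial in the parameters. Then $m\ln(2\Delta)=O(d\Delta)$, and so
$$\big((2\Delta)^{p}\big)^m\,(pn)^d\ \text{ is manageable for every polynomial }p\text{ in the parameters.}\tag{1}$$
By Hölder's and Khintchine's inequalities, a product of at most $m+d$ unit linear forms has $L_4$ norm at most $c^{1/4}(4m+4d)^{(m+d)/2}$ under any $c$-bounded distribution. This is manageable too.

### 4.2 Locating the large Fourier coefficients.

The space $H(\mu)$ is too large to search exhaustively. The next lemma gives a space whose dimension is linear in $\Delta$. Write $\hat\mu(\xi)=\mathbf E_\mu e^{i\xi\cdot x}$, and let $\mathbb R^I$ be the span of the coordinates in $I$.

**Lemma 7** *Let $\mu$ be $c$-bounded, $r\ge1$ and $\beta\in(0,1)$. With high probability we can compute a subspace $V$ of dimension $O(\Delta r^4/\beta^4)$ with the following property. Whenever $|\xi|\le r$ and $|\hat\mu(\xi)|\ge\beta$, some set $I$ of at most $\lceil64r^4\rceil$ coordinates satisfies $\mathrm{dist}(\xi,V+\mathbb R^I)\le84/\beta$.*

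**Proof:** Choose $\rho\in[\frac12,1)$ with $1-\rho^2=(\beta/4r)^2$. Let $z_1,\dots,z_n$ be independent signs of mean $\rho$, and let $y_j=x_jz_j$ for $x\sim\mu$. The law $\nu$ of $y$ is $c$-bounded, and we can sample from it.

Define $\nabla h=(D_jh)_{j\le n}$ by $D_jh(y)=\frac12\big(h(y^{j\to1})-h(y^{j\to-1})\big)$. Let $\mathcal G:L_2(\nu)\to\mathbb R^n$ be the operator $\mathcal Gh=\mathbf E_\nu\nabla h$.

*Step 1: $\mathcal G$ has few large singular values.* Since $h$ is affine in $y_j$, averaging over $z_j$ gives
$$\mathbf E[(z_j-\rho)x_jh(y)]=(1-\rho^2)\,\mathbf E D_jh(y).$$
Also $(z_j-\rho)x_j=(1-\rho^2)y_j-\rho(z_j-\rho)y_j$. Hence
$$(\mathcal Gh)_j=\mathbf E[y_jh]-\frac\rho{1-\rho^2}\,\mathbf E\big[\mathbf E[z_j-\rho\mid y]\;y_jh\big].$$
By Fact 1(b), the first operator on the right has at most $2\Delta$ singular values above $2$. For the second, Pinsker's inequality and the independence of the $z_j$ give
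$$\sum_j\mathbf E\big[\mathbf E[z_j-\rho\mid y]^2\big]\le2\sum_jI(z_j;y)\le2I(z;y)=2\big(H(y)-H(x)\big)\le2\Delta .$$
Its squared Hilbert–Schmidt norm is therefore at most $2\Delta(4r/\beta)^4$. So $\mathcal G$ has at most $s_0=2\Delta+2\Delta(4r/\beta)^4$ singular values above $3$.

*Step 2: polynomials approximate exponentials and their gradients.* Take $d=\lceil Cr^2\rceil$ for a large constant $C$, and compute $H=H(\nu)$. For $|\zeta|\le2r$, write $\zeta=\zeta'+\zeta''$ with $\zeta'\in H$ and $\zeta''\perp H$. Let $e_\zeta(y)=e^{i\zeta\cdot y}$ and
$$p_\zeta(y)=\sum_{l<m}\frac{(i\zeta'\cdot y)^l}{l!}\;\sum_{l<d}\frac{(i\zeta''\cdot y)^l}{l!}.$$
By Fact 1(a) and Lemma 5, the variables $\Theta=|\zeta'\cdot y|+4r$ and $\Xi=|\zeta''\cdot y|+4r$ meet the moment conditions of Lemma 6. Thus $\|e_\zeta-p_\zeta\|_2\le1$.

View $e_\zeta-p_\zeta$ as a function of $(\zeta'\cdot y,\zeta''\cdot y)$. Up to a factor of $i$, its partial derivatives are the same Taylor errors with $m$ or $d$ lowered by one. Flipping $y_j$ moves the two arguments by $2|\zeta_j'|$ and $2|\zeta_j''|$, each at most $4r$. Therefore
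$$|\nabla(e_\zeta-p_\zeta)|\le4r\,(\mathrm{Rem}_{m-1,d}+\mathrm{Rem}_{m,d-1}),$$
and $|\mathcal G(e_\zeta-p_\zeta)|\le48r\,2^{-d}\le1$.

*Step 3: computing $V$.* Let $\phi$ list all products of fewer than $m$ forms from an orthonormal basis of $H$ and fewer than $d$ coordinates. By (1), some manageable $W$ bounds both their number and the norm of the coefficient vector of every $p_\zeta$.

Let $\Gamma=\mathbf E_\nu[\phi\phi^\top]+W^{-2}\mathrm{Id}$, and let $J$ have columns $\mathcal G\phi_l$. The matrix $J\Gamma^{-1/2}$ is $\mathcal G$ composed with a contraction, so it has at most $s_0$ singular values above $3$.

The features have manageable fourth moments, and flipping a coordinate preserves $c$-boundedness. By Chebyshev's inequality we can compute estimates with $\frac12\Gamma\preceq\tilde\Gamma\preceq2\Gamma$ and $\|\tilde J-J\|\le1/W$. Then $\tilde J\tilde\Gamma^{-1/2}$ has at most $s_0$ singular values above $6$. Let $V$ be the span of the corresponding left singular vectors.

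If $a$ is the coefficient vector of the real or imaginary part of $p_\zeta$, then $a^\top\tilde\Gamma a\le10$. Hence $\mathrm{dist}(Ja,V)\le6\sqrt{10}+1\le20$. It follows that $\mathcal Ge_\zeta$ is within $41$ of $V+iV$.

*Step 4: reading off $\xi$.* Put $\zeta=\xi/\rho$. Then
$$|\hat\nu(\zeta)-\hat\mu(\xi)|\le\mathbf E|\zeta\cdot(y-\rho x)|\le2r\sqrt{1-\rho^2}=\beta/2 .$$
We have $D_je_\zeta=i\sin(\zeta_j)e^{-i\zeta_jy_j}e_\zeta$, which is within $2\zeta_j^2$ of $i\zeta_je_\zeta$. So $\mathcal Ge_\zeta=i\hat\nu(\zeta)\zeta+u$ with $\sum_j|u_j|\le8r^2$.

Outside the set $I$ of its $\lceil64r^4\rceil$ largest entries, $u$ has Euclidean norm at most $1$. Thus $i\hat\nu(\zeta)\zeta$ is within $42$ of the complexification of $V+\mathbb R^I$. Divide by $i\hat\nu(\zeta)$, whose modulus is at least $\beta/2$, and multiply by $\rho$. ■

**Corollary 8** *Let $\mu$ be $c$-bounded, $\beta,\tau\in(0,1)$ and $\gamma=\beta^2\tau/4200$. With high probability we can compute a list of vectors in the unit ball with the following property. Every $u$ with $|u|\le1$ and $\sup_\theta\mu(|u\cdot x-\theta|\le\gamma)\ge\beta$ is within $\tau$ of a member of the list.*

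**Proof:** We use Esseen's argument. The function $\int_{-1}^1(1-|t|)e^{its}dt$ is nonnegative, and is at least $0.9$ for $|s|\le1$. Taking $s=(u\cdot x-\theta)/\gamma$ and averaging gives $\int_0^1|\hat\mu(tu/\gamma)|\,dt\ge0.45\beta$. So some $t\in[\beta/5,1]$ has $|\hat\mu(tu/\gamma)|\ge\beta/5$.

By Lemma 7 with $r=1/\gamma$, the vector $u$ is within $2100\gamma/\beta^2=\tau/2$ of some $V+\mathbb R^I$. Output a $\tau/2$-net of the unit ball of each of these spaces. Grid nets have size $(1/\tau+1)^{O(\dim V+|I|)}$, so the list is manageable. ■

## 5 Thin slabs reveal their normal vectors

Inverse Littlewood–Offord theorems describe the vectors $w$ for which $w\cdot x$ is concentrated. This section proves an algorithmic version for an unknown bounded distribution. Unlike Corollary 8, it applies to exponentially long vectors.

**Theorem 6** *Let $\mu$ be $c$-bounded and $\beta\in(0,1)$. We can compute a list of subspaces of dimension $O(\Delta+\ln\frac1\beta)$ with the following property. For every $w$ with $|w|\le R$ and $\mu(|w\cdot x|\le1)\ge\beta$, with high probability some listed $V$ has $\mathrm{dist}(w,V)=O(\beta^{-4})$.*

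We first show how to approximate a slab whose normal vector is already near a known subspace. Put $\gamma(\beta)=10^{-7}\beta^4$.

**Lemma 9** *Let $\mu$ be $c$-bounded, let $V\supseteq V_0(\mu)$ have dimension $O(\Delta)$, and let $\beta\in(0,\frac14)$. We can compute a list of vectors of norm at most $2nR$ with the following property. Suppose $|w|\le R$, $\mathrm{dist}(w,V)\le1$ and $\mu(|w\cdot x|\le\gamma(\beta))\ge\beta$. Then with high probability some listed $w'$ satisfies*
$$|P_{V^\perp}(w-w')|\le\beta\qquad\text{and}\qquad\mu\big(|\mathrm{clip}(w\cdot x)-\mathrm{clip}(w'\cdot x)|>\beta\big)\le\beta .$$

**Proof:** Write $\gamma=\gamma(\beta)$ and $w=v+u$, with $v\in V$ and $u\perp V$. For $\Lambda=\sqrt{24/\beta}$, Fact 1(b) gives $\mu(|u\cdot x|>\Lambda)\le\beta/4$.

Cut $[-\Lambda-2,\Lambda+2]$ into intervals of length at most $\gamma$, and add the two outer half-lines. This gives $q=\mathrm{poly}(1/\beta)$ pieces. Let $[t]$ denote the piece containing $t$.

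Draw $\Delta\cdot\mathrm{poly}(1/\beta)$ points. Symmetric differences of two halfspaces on $V$ have VC dimension $O(\Delta)$. With constant probability, the sample therefore meets every such set of measure at least $\beta/(4q)$. In that case, any $v'\in V$ with $[v'\cdot x]=[v\cdot x]$ on the sample satisfies
$$\mu([v'\cdot x]\ne[v\cdot x])\le\beta/4 .$$
Enumerate all assignments of pieces to the sample points. For each one, look for a consistent $v'$ whose coordinates in an orthonormal basis of $V$ are at most $R$ in absolute value. This is a manageable number of linear programs, and one of them yields a $v'$ as above.

For this $v'$, the event
$$E=\{|w\cdot x|\le\gamma,\ \ |u\cdot x|\le\Lambda,\ \ [v\cdot x]=[v'\cdot x]\}$$
has probability at least $\beta/2$, and on it the piece $[v'\cdot x]$ is bounded. So for some bounded piece, the set $X$ on which $v'\cdot x$ lies in that piece has $\mu(X)\ge\beta/(4q)$ and $\mu(E\mid X)\ge\beta/4$. On $E\cap X$, the form $u\cdot x$ is within $2\gamma$ of a constant.

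Apply Corollary 8 to $\mu$ conditioned on $X$, with parameters $\beta/4$ and $\tau=\beta^2/10$, and project its list onto $V^\perp$. One resulting vector $u'$ has $|u-u'|\le\tau$. We do this for every $v'$ and every piece, and output all sums $w'=v'+u'$.

By Fact 1(b), $\mu(|(u-u')\cdot x|>\beta/2)\le\beta/4$. So, except with probability $3\beta/4$, we have $|u\cdot x|\le\Lambda$, $|(u-u')\cdot x|\le\beta/2$ and $[v\cdot x]=[v'\cdot x]$. If the common piece is bounded, then $|w\cdot x-w'\cdot x|\le\beta$. Otherwise both values clip to the same sign. ■

Next we treat slabs that hold almost all of the mass. Repeatedly adding approximations of $w$ to $V$ would make its dimension too large, so we also delete vectors that have become redundant.

**Lemma 10** *There are absolute constants $\beta_0\in(0,\frac1{100})$ and $C_0\ge1$ with the following property. For $c$-bounded $\mu$, with high probability we can compute $V\supseteq V_0(\mu)$ of dimension $O(\Delta)$ such that every $w$ with $|w|\le R$ and $\mu(|w\cdot x|>1)\le\beta_0$ has $\mathrm{dist}(w,V)\le C_0$.*

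**Proof:** Call $u$ *flat* if $\mu(|u\cdot x|>1)\le4\beta_0$. We maintain a linearly independent set $\mathcal Y$ of flat vectors, initially empty, and put $V=V_0(\mu)+\mathrm{span}\,\mathcal Y$. Repeat these steps.

1. Run Lemma 9 with $\beta=\beta_0$. For each listed $w'$, put $u=w'/(2\beta_0)$ and estimate $\mu(|u\cdot x|>1)$ to within $\beta_0$.
2. If some $u$ has estimate at most $3\beta_0$ and $\mathrm{dist}(u,V)\ge8$, insert one such $u$ into $\mathcal Y$. Otherwise stop.
3. While some member of $\mathcal Y$ is within distance $4$ of the span of the others, delete it.

*The dimension stays small.* Let $s=|\mathcal Y|$ after Step 3. For $S\subseteq\mathcal Y$, let $\sigma_j$ be the singular values of the matrix with rows $S$. The trace of the inverse Gram matrix is
$$\sum_j\sigma_j^{-2}=\sum_{u\in S}\mathrm{dist}\big(u,\mathrm{span}(S\setminus\{u\})\big)^{-2}\le|S|/16 .$$
So the right singular vectors with $\sigma_j^2\ge8$ span a space $E_S$ of dimension at least $|S|/2$. If $|u\cdot x|\le1$ for all $u\in S$, then $|P_{E_S}x|^2\le|S|/8\le\frac14\dim E_S$.

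By Markov's inequality, with $\mu$-probability at least $1/2$ the point $x$ violates at most $8\beta_0s$ of the constraints $|u\cdot x|\le1$. The set $S$ of satisfied constraints then has $\dim E_S\ge s/4$. If $\beta_0$ is small enough, there are at most $e^{\kappa s/8}$ such sets. Hanson–Wright gives
$$\tfrac12\le c\cdot e^{\kappa s/8}\cdot2e^{-\kappa s/4},$$
so $s=O(\Delta)$.

*The procedure stops quickly.* Let $\mathrm{vol}(\mathcal Y)$ be the volume of the parallelepiped spanned by $\mathcal Y$. Every insertion or deletion multiplies $\mathrm{vol}(\mathcal Y)/6^{|\mathcal Y|}$ by at least $4/3$. This quantity starts at $1$ and never exceeds $(nR/\beta_0)^{O(\Delta)}$. Hence there are $\mathrm{poly}(n,\Delta)$ steps.

*The output is correct.* Let $C_0=1/\gamma(\beta_0)$. Suppose that, at the start of an iteration, some $w$ as in the statement has $D=\mathrm{dist}(w,V)>C_0$. Then Lemma 9 applies to $w/D$. It yields $w'$ with $\mathrm{dist}(w',V)\ge1-\beta_0$ and $\mu(|w'\cdot x|>2\beta_0)\le2\beta_0$. The corresponding $u$ passes both tests in Step 2, so the procedure does not stop. A union bound over the iterations completes the proof. ■

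**Proof of Theorem 6:** Put $\beta'=\beta\beta_0/(4C_0)$. We build a tree of depth $\lceil(2/\beta_0)\ln(2/\beta)\rceil+1$ whose nodes are subsets $X\subseteq Q$. The root is $Q$.

At node $X$, let $\mu_X$ be the conditional distribution, which we treat as $(2c/\beta)$-bounded. Run Lemma 10 on $\mu_X$ and add the resulting $V$ to the output. Then run Lemma 9 with $\mu_X$, $V$ and $\beta'$. For each listed $w'$, create the child $X\cap\{|w'\cdot x|\le1/(2C_0)\}$. The tree has manageable size.

Fix $w$ and let $Z=\{|w\cdot x|\le1\}$. We follow a path along which $\mu(Z\cap X)\ge\beta/2$, so the boundedness assumption holds on the path. At node $X$, let $\sigma\ge1$ be least with $\mu_X(|w\cdot x|>\sigma)\le\beta_0$. Lemma 10 gives $\mathrm{dist}(w,V)\le C_0\sigma$. If $\sigma\le1/\gamma(\beta')$, we are done.

Otherwise Lemma 9 applies to $w/(C_0\sigma)$. Move to the child $X'$ of the vector it supplies. Outside a set of $\mu_X$-measure $\beta'$, every point of $Z\cap X$ is kept and every point with $|w\cdot x|\ge\sigma$ is removed. The latter points have $\mu_X$-measure more than $\beta_0$, by the minimality of $\sigma$. Hence
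$$\mu(X')\le(1-\beta_0/2)\,\mu(X),\qquad\mu(Z\cap X')\ge\mu(Z\cap X)-\beta'\mu(X).$$
The total loss from $Z$ along the path is at most $2\beta'/\beta_0\le\beta/2$, which maintains the invariant. Since $\mu(X)$ decreases geometrically and stays at least $\beta/2$, we are done before the depth limit. ■

## 6 Forecasting the features

Theorem 6 confines the long part of $w$ to a subspace of logarithmic dimension. A net of that subspace suited to past examples may fail on future ones, and a net suited to all examples may be too large. We therefore partition the examples instead.

### 6.1 A covering lemma.

If one ball captures a noticeable part of a linear image of the cube, then a few larger balls capture nearly all of it.

**Lemma 11** *Let $A:\mathbb R^n\to\mathbb R^s$ be linear with $\mathcal U(|Ax|\le1)\ge p$, where $p\in(0,1)$. Put $\lambda=p^{12}7^{-3s}$. Choose $\lceil\ln(1/p)/\lambda\rceil$ independent uniform centers $z\in Q$. In expectation, all but a $2p$ fraction of $x\in Q$ satisfy $|A(x-z)|\le6$ for some center $z$.*

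**Proof:** Let $S$ be the set of $x$ with $\mathcal U\{x':|A(x-x')|\le6\}<\lambda$. A point outside $S$ is left uncovered with probability at most $p$. So it suffices to show $\mathcal U(S)<p$. Suppose not, and let $K=\{z\in Q:|Az|\le1\}$.

Draw $x,z$ independently from $\mathcal U$. Let $(x',z')$ be a conditionally independent copy of $(x,z)$ given the vector $x+z$. By Cauchy–Schwarz,
$$\Pr[x,x'\in S,\ z,z'\in K]=\mathbf E\big[\Pr[x\in S,\,z\in K\mid x+z]^2\big]\ge p^4 .$$
On this event, $|A(x-x')|=|A(z'-z)|\le2$. Moreover $x$ and $x'$ are $\frac12$-correlated: $x'_j=x_j$ when $z_j=x_j$, and otherwise $x'_j$ is a fresh random sign.

Take a maximal $1$-separated subset of $A(S)$. For each of its points $u$, let $S_u=\{x\in S:|Ax-u|\le3\}$. Any two points of $S$ whose images are within $2$ lie in a common $S_u$. By volume comparison, each point lies in at most $7^s$ of these sets. Small-set expansion gives
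$$p^4\le\sum_u\mathcal U(S_u)^{4/3}\le7^s\max_u\mathcal U(S_u)^{1/3}.$$
So some $S_u$ has measure at least $\lambda$. Its image has diameter at most $6$, which contradicts the definition of $S$. ■

A *chart* consists of a linear map $A$ and disjoint *cells* in $Q$. Each cell has a center $z$ such that $|A(x-z)|\le6$ throughout the cell.

**Lemma 12** *Let $\mu$ be $c$-bounded and $\beta\in(0,\frac14)$. For some $r=\mathrm{poly}(1/\beta)$, we can compute a list of charts, each with at most $r\Delta$ rows and manageably many cells, with the following property. If $|w|\le R$ and $\mu(|w\cdot x|\le1)\ge\beta$, then with high probability some listed chart satisfies both of these conditions:*

1. *$w=A^\top a+u$ with $|a|\le r\sqrt\Delta$ and $|u|\le r$.*
2. *Its cells cover at least $1-\beta$ of the mass of every $c$-bounded distribution.*

**Proof:** Add $V_0(\mu)$ to each subspace listed by Theorem 6. For each resulting $V$, of dimension $s$, perform the following trial in orthonormal coordinates on $V$.

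Draw $8s$ points from $\mu$, with projections $\bar x_1,\dots,\bar x_{8s}$. Put
$$\Sigma=R^{-2}\mathrm{Id}+\sum_j\bar x_j\bar x_j^\top,\qquad A=\Sigma^{-1/2}P_V .$$
Draw centers as in Lemma 11 with $p=\beta/(4c)$. Assign each point to the first center that covers it, if there is one.

For the right $V$ we have $w=v+u$, with $v\in V$, $u\perp V$ and $|u|=O(\beta^{-4})$. By Fact 1(b), the set $Z=\{|v\cdot x|\le\Lambda\}$ has $\mu(Z)\ge\beta/2$ for some $\Lambda=\mathrm{poly}(1/\beta)$. With probability at least $(\beta/2)^{8s}$, all the drawn points lie in $Z$. Condition on this. Then $a=\Sigma^{1/2}v$ satisfies $A^\top a=v$ and $|a|^2\le1+8s\Lambda^2$, which gives condition 1.

Draw one more point $x$ from $\mu$ conditioned on $Z$. The leverage scores of the $8s+1$ projected points sum to at most $s$. By exchangeability,
$$\mathbf E\Big[\frac{|Ax|^2}{1+|Ax|^2}\Big]=\mathbf E\big[\bar x^\top(\Sigma+\bar x\bar x^\top)^{-1}\bar x\big]\le\frac18 .$$
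So $\Pr[|Ax|>1]\le1/4$. With probability at least $1/2$ over the $8s$ points, we therefore have $\mu(|Ax|\le1)\ge\beta/4$, and hence $\mathcal U(|Ax|\le1)\ge p$. In that case Lemma 11 shows that, with probability at least $1/2$, the uncovered set has uniform measure at most $4p=\beta/c$. This gives condition 2.

A trial thus succeeds with probability at least $\frac14(\beta/2)^{8s}$, so manageably many repetitions suffice. ■

### 6.2 Proof of Theorem 5.

Let $\beta=\epsilon/(20k)$, let $r$ be as in Lemma 12, and let $\omega=6/\beta$. Put $d=\lceil C(kr\omega)^2\rceil$ for a large constant $C$, and $m=\lceil d\sqrt\Delta\,\rceil$. Run each subroutine with failure probability at most $\beta$.

We refer to the indices $b$ as blocks. Group them into $K_1$ consecutive *phases* of $K_2$ blocks each, where
$$K_1=\lceil k(1+\log_2(nR))/\beta\rceil,\qquad K_2=\lceil9k\Delta^{4d}/\beta\rceil .$$
Then $B=K_1K_2$ obeys the stated bound. Let $\nu_j$ be the average of the distributions in phase $j$. It is $c$-bounded.

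**The features.** After phase $j$, compute the charts of Lemma 12 for $\nu_j$. After block $b$, compute $H(\mu_b)$ by Lemma 5. Let $H_b$ be the sum of the spaces $H(\mu_{b'})$ over the earlier blocks $b'$ of the same phase.

Choose any $k$ charts $A_1,\dots,A_k$ from earlier phases, and one cell from each, with centers $z_1,\dots,z_k$. A feature for block $b$ is the indicator of the intersection of these cells, multiplied by:

- fewer than $m$ factors, each a coordinate of some $A_l(x-z_l)$ or a form from an orthonormal basis of $H_b$; and
- fewer than $d$ coordinates of $x$.

We also include the constant feature. Since $\dim H_b\le(2\Delta)^{\mathrm{poly}(k/\epsilon)}$, the number of features is manageable by (1). So are their $L_2$ norms under any $c$-bounded distribution. We truncate and rescale them at the end of the proof.

**Most phases bring no new scale.** Fix $f=F(f_1,\dots,f_k)$, and consider one of its halfspaces $\mathrm{sgn}(w\cdot x)$. Let $\sigma_j\in[1,nR]$ be least with $\nu_j(|w\cdot x|\le\sigma_j)\ge\beta$. Call phase $j$ *new* for $w$ if $\sigma_j<\sigma_i/2$ for all $i<j$. At most $1+\log_2(nR)$ phases are new for $w$. So at most a $\beta$ fraction of the phases are new for any of the $k$ halfspaces.

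Fix a phase $j$ that is new for none of them. For each $l$, choose $i<j$ with $\sigma_i\le2\sigma_j$, and rescale $w_l$ by $1/\sigma_i$. Then
$$\nu_i(|w_l\cdot x|\le1)\ge\beta\qquad\text{and}\qquad\nu_j(|w_l\cdot x|<1/2)\le\beta .\tag{2}$$
Except with probability $k\beta$, Lemma 12 has supplied for every $l$ a chart with $w_l=A_l^\top a_l+u_l$ and properties 1 and 2. On its cell with center $z$,
$$w_l\cdot x=\theta+a_l\cdot A_l(x-z)+u_l\cdot x,\qquad\text{where }\theta=a_l\cdot A_lz .$$

**Smoothing the signs.** Put $\Lambda=6r\sqrt\Delta+r\sqrt{2\ln(2c/\beta)}+1$. By Fact 1(a), outside a set of $\nu_j$-measure $\beta$, every covered point has $|w_l\cdot x-\theta|<\Lambda$.

Let $g$ be the convolution of the square wave $\mathrm{sgn}\sin(\pi t/(4\Lambda))$ with the Fejér density $(1-\cos\omega t)/(\pi\omega t^2)$. It is a trigonometric polynomial with frequencies in $[-\omega,\omega]$, and $|g|\le1$. The Fejér density has mass at most $8/(\pi\omega)$ outside $[-\frac12,\frac12]$. Hence $|g(t)-\mathrm{sgn}\,t|\le\beta$ for $\frac12\le|t|\le2\Lambda$.

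Define $\tilde f_l$ as follows. On a cell with $|\theta|>\Lambda$, it is $\mathrm{sgn}\,\theta$. On any other cell, it is $g(w_l\cdot x)$. Off the cells, it is $0$. By (2) and the coverage of the chart, $\mathbf E_{\nu_j}|f_l-\tilde f_l|\le7\beta$.

Extend $F$ multilinearly. On $[-1,1]^k$ it is bounded by $1$ and is $1$-Lipschitz in each variable. Let $\tilde f=F(\tilde f_1,\dots,\tilde f_k)$ on points covered by all $k$ charts, and let $\tilde f=0$ elsewhere. Charging each uncovered point to a chart that misses it, as in the bound above, gives
$$\mathbf E_{\nu_j}|f-\tilde f|\le7k\beta .\tag{3}$$

**Most blocks bring no new heavy direction.** For a block $b$ of phase $j$, let $u_{l,b}=P_{H_b^\perp}u_l$. Let $u^+_{l,b}$ be the projection of $u_l$ orthogonal to $H_b+H(\mu_b)$. This is the corresponding vector for the next block of the phase, if there is one. Then
$$|P_{H(\mu_b)}u_{l,b}|^2\le|u_{l,b}|^2-|u^+_{l,b}|^2 .$$
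The right side telescopes to at most $r^2$ over the phase. So all but $9k\Delta^{4d}\le\beta K_2$ blocks satisfy $|P_{H(\mu_b)}u_{l,b}|\le r/(3\Delta^{2d})$ for every $l$.

Fix such a block, and suppose $H(\mu_b)$ was computed correctly. Parts (a) and (b) of Lemma 5 give $|M_i(\mu_b)u_{l,b}|\le2r$ for $1\le i\le4d$. Part (c) then gives, under $\mu_b$,
$$\|u_{l,b}\cdot x\|_{4d}=O(r\sqrt d).\tag{4}$$

**Taylor expansion.** On an intersection of $k$ cells we can write $\tilde f(x)=G(v+v')$, where $v,v'\in\mathbb R^k$ are given by
$$v_l=a_l\cdot A_l(x-z_l)+(P_{H_b}u_l)\cdot x,\qquad v'_l=u_{l,b}\cdot x .$$
Here $G$ depends on the cells. It is a trigonometric polynomial bounded by $1$, with frequencies in $[-\omega,\omega]^k$. By Bernstein's inequality, $\Phi(s,t)=G(sv+tv')$ satisfies the derivative bounds of Lemma 6 with
$$\Theta=\omega\sum_l\big(6r\sqrt\Delta+|(P_{H_b}u_l)\cdot x|\big),\qquad\Xi=\omega\sum_l|u_{l,b}\cdot x| .$$
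These bounds do not depend on the cells. Fact 1(a) and (4) give
$$\|\Theta\|_{4m}=O(kr\omega\sqrt{m+\Delta})\le m/12,\qquad\|\Xi\|_{4d}=O(kr\omega\sqrt d)\le d/12 .$$

Replace $G$ on each intersection by the Taylor polynomial of Lemma 6. This changes $\tilde f$ by at most $6\cdot2^{-d}\le\beta$ in $L_1(\mu_b)$. The result has degree below $m$ in $v$ and below $d$ in $v'$, so it is a linear combination of the features. Every partial derivative of $G$ of order $i$ is at most $\omega^i$. By (1), the coefficients therefore have manageable $\ell_1$ norm.

Let $W_0$ be a manageable bound on this norm and on the $L_2$ norms of the features. Truncating each feature at $\pm W_0^3/\beta$ changes the combination by at most $\beta$ in $L_1$. Rescaling and padding with zeros gives a map $\phi_b$ into $[-1,1]^W$, with coefficient norm at most $W$, for a manageable $W$.

**Conclusion.** We bound $\mathrm{Err}$ by $1$ in new phases, in the exceptional blocks, and when a relevant subroutine fails. These cases contribute at most $(k+3)\beta$ to the expected average. The remaining blocks contribute at most $(7k+2)\beta$, by (3) and the last two approximations. The total is at most $\epsilon$. ■

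## 7 From additive regret to the main theorems

We prove each result with a constant multiple of $\delta$ in place of $\delta$. Rescaling gives the stated forms.

### 7.1 Proof of Theorem 2.

Let $a=\alpha/3$ and $N=\lceil1/\delta^2\rceil$. Run $N$ independent copies of the algorithm of Lemma 4, each with horizon $T_1=\lfloor\delta T\rfloor$ and regret $(a/2)T_1$. Restart a copy whenever it has received $T_1$ examples. The pool has $O(c/\delta)\cdot T_1$ entries, so Lemma 4 applies. Fix a pool for which its conclusion holds, and fix a labeled sequence.

On input $x$, let $h_i\in\{-1,1\}$ be the prediction that copy $i$ would make if $x$ were its next example. Put $p_0=0$ and
$$g_i=h_i-(1-a)\,\mathrm{sgn}\,p_{i-1},\qquad p_i=\mathrm{clip}(p_{i-1}+\delta g_i).$$
Predict $\mathrm{sgn}\,p_{i-1}$ for a uniformly random $i\in[N]$. After seeing $y$, give the example to each copy $i$ with probability $\omega_i=(1-yp_{i-1})/2$. Write $e_i=y-p_{i-1}=2\omega_iy$.

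Let $f\in\mathcal C_k$ be optimal. The examples given to copy $i$ do not depend on that copy's own coins. Apply Lemma 4 to each completed run, and charge $T_1$ mistakes to the last run. This gives
$$\mathbf E\sum_te_i(f-h_i)\le2a\,\mathbf E\sum_t\omega_i+4\delta T .$$
In every round,
$$e_i(f-\mathrm{sgn}\,p_{i-1})\ge2\cdot\mathbf 1[\mathrm{sgn}\,p_{i-1}\ne y]-2\cdot\mathbf 1[f\ne y],\qquad e_if\ge2\omega_i-4\cdot\mathbf 1[f\ne y].$$
Weight these two inequalities by $1-a$ and $a$, and combine them with the previous bound. The terms in $\omega_i$ cancel, leaving
$$\mathbf E\sum_te_ig_i\ge2(1-a)\,\mathbf E\sum_t\mathbf 1[\mathrm{sgn}\,p_{i-1}\ne y]-2(1+a)\,\mathsf{opt}-4\delta T .$$

On the other hand, $(y-p_i)^2\le(y-p_{i-1})^2-2\delta e_ig_i+4\delta^2$. Summing over $i$ gives $\frac1N\sum_ie_ig_i\le\frac52\delta$ in every round. So the expected number of mistakes is at most
$$\frac{1+a}{1-a}\,\mathsf{opt}+5\delta T\le(1+\alpha)\,\mathsf{opt}+5\delta T .\qquad■$$

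### 7.2 Proof of Theorem 1.

We use the rejection-sampling coupling of [13, 3]. Take a stream of independent uniform points. If the adversary chooses $\mu_t$, scan the stream and accept each point $x$ with probability $2^n\mu_t(x)/c$. The first accepted point has law $\mu_t$. In $T$ rounds we scan $cT$ points in expectation. So, except with probability $\delta$, the examples are distinct entries of a pool of size $\lceil cT/\delta\rceil$.

In each round, rerun the algorithm of Theorem 2 on the history with fresh coins. The conditional probability of a mistake is then a function of the labeled sequence alone. These probabilities sum to the expected number of mistakes on that fixed sequence. Theorem 2 bounds this sum for every sequence from a good pool, however the adversary arrived at it.

This proves the bound for one horizon $T'=(nc/\delta)^{\mathrm{poly}(k/\alpha)}$, in time $\mathrm{poly}(T')$ per round. For $T\ge T'/\delta$, restart every $T'$ rounds. The optima of the runs sum to at most $\mathsf{opt}$, and the last incomplete run costs at most $\delta T$. ■

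### 7.3 Proof of Theorem 3.

For the Gaussian, encode each coordinate $x_j$ by $N$ bits. Let their sum $s_j$ be the quantile of a sum of $N$ random signs that matches the Gaussian quantile of $x_j$. Choose the bits uniformly subject to this sum. The encoding sends the Gaussian to the uniform distribution on $\{-1,1\}^{nN}$, so it preserves $c$-smoothness. Run Theorem 1 on the encoded points.

The vector $x'=s/\sqrt N$ is linear in the bits. By the $L_1$ form of the central limit theorem [10], $\mathbf E|x-x'|=O(cn/\sqrt N)$ in every round. Let $\zeta=\delta^2/(ck)$ and $N=\lceil(cn/\zeta\delta)^2\rceil$. Then $|x-x'|>\zeta$ in $O(\delta T)$ rounds in expectation.

In any other round, a halfspace with unit normal $w$ can separate $x$ from $x'$ only if $|w\cdot x-\theta|\le\zeta$. Such a slab has Gaussian measure $O(\zeta)$. Couple the examples to a Gaussian pool of size $M=\lceil cT/\delta\rceil$ as in Section 7.2. By the VC inequality, the expected maximum number of pool points in such a slab is $O(\zeta M+\sqrt{nM})$. For $T\ge T_0$ this is $O(\delta T/k)$. So encoding raises $\mathbf E[\mathsf{opt}]$ by $O(\delta T)$.

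For the sphere, scale the examples to radius $\sqrt n$. Move each one radially to a random length, distributed as the norm of a Gaussian conditioned to lie in $[\sqrt n,\sqrt n+\zeta]$. That event has probability $\Omega(\zeta)$, so the new examples are $O(c/\zeta)$-smooth with respect to the Gaussian. Each point moves by at most $\zeta$, and slabs of half-width $\zeta$ have measure $O(\zeta)$ on this sphere. The same counting argument, applied to the original examples, shows that $\mathbf E[\mathsf{opt}]$ rises by $O(\delta T)$. Now apply the Gaussian case. ■

## 8 Directions for Future Work

Our exponents are large polynomials in $k/\alpha$, and we have not tried to reduce them. It would be interesting to find the correct exponent, and to learn whether a subpolynomial dependence on $c$ is possible. The additive term in Theorem 1 decays only as a small power of $T$, far from the $\sqrt T$ regret attainable without computational limits.

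We have also required every round to be smooth. Tolerating a constant fraction of completely malicious examples would need robust versions of Fact 1(b) and Lemmas 5 and 7. Finally, Lemma 11 uses the product structure of the cube, and we do not know whether Theorem 1 holds for every log-concave base distribution.
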